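# Polarization, Effective Curvature, and Recovery in Positive Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive quadratic network $f_U(x)=x^\top UU^\top x$ can be learned from Gaussian inputs by spectral initialization followed by gradient flow or gradient descent. Cheng (2026) proved an explicit end-to-end theorem to this effect. We give a simpler proof of all six of its conclusions, with the original constants. A polarization identity reduces the contraction of a gradient step to the inequality that already bounds the effective Hessian. The same inequality, taken at the midpoint of two aligned factors, controls the initializer and the predictor error. Gradient flow follows as the limit of gradient descent. The argument also enlarges the basin and the step size of the original theorem, and it makes the step size computable from the data.

## 1 Introduction

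A two-layer network with quadratic activation and unit output weights computes
$$
f_U(x)=\|U^\top x\|_2^2=x^\top UU^\top x,\qquad U\in\mathbb R^{d\times r}.
$$
Training moves the factor $U$, whereas the data see only the predictor $UU^\top$. Recovery proofs therefore spend much of their effort converting between factor error and predictor error.

Cheng (2026) develops the quotient geometry of this model and assembles it into an end-to-end recovery theorem, Theorem 3.9 of that paper. We take this as its main theorem and restate it in full as Theorem 3.5. The original proof treats the initializer by Weyl's inequality, the Bures–Wasserstein distance and the inequality of Powers and Størmer (1970). It then converts between the two errors to obtain a secant inequality and a Lipschitz-type gradient bound. Gradient flow has its own argument, using Dini derivatives and an exit time.

Earlier work offers several other routes. Candès et al. (2015) introduced a regularity condition for phase retrieval. Tu et al. (2016) extended it to matrices, proving it first for the population loss and then transferring it by a restricted isometry property that the present measurements lack. Bhojanapalli et al. (2016) cover strongly convex objectives, in a basin that shrinks with the condition number of the target. For rank-one measurements, White et al. (2015) bound the Hessian along segments, and Li et al. (2018) add a leave-one-out analysis. These last two proofs are longer and leave constants unspecified, but they reach sample sizes nearly linear in $d$. We ask a different question:

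> Can recovery be obtained from the one inequality that is needed anyway to bound the effective Hessian?

It can. Let $J_W(Z)=WZ^\top+ZW^\top$, let $V$ be the target factor nearest to $U$, and put $\Delta=U-V$ and $E=UU^\top-VV^\top$. The loss is $\frac12\|E\|_n^2$ for an empirical norm $\|\cdot\|_n$. If $G$ is its gradient in $U$, polarization gives
$$
\|\Delta-\eta G\|_F^2=\|\Delta\|_F^2-\eta\bigl(\|J_U(\Delta)\|_n^2-\|\Delta\Delta^\top\|_n^2\bigr)-\eta\bigl(\|E\|_n^2-\eta\|G\|_F^2\bigr).
$$
The last bracket is nonnegative for small steps and can be dropped. The predictor error then disappears from the dynamics, leaving a curvature term and a quartic remainder. One lower bound on $J_W$ now serves at three points:
$$
\begin{aligned}
W=V&\ \Longrightarrow\ \text{effective curvature},\\
W=\tfrac12(U+V)&\ \Longrightarrow\ \text{initialization and predictor recovery},\\
W=U&\ \Longrightarrow\ \text{gradient descent, and hence gradient flow}.
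\end{aligned}
$$
The proof uses no Powers–Størmer inequality, no conversion between errors in the contraction argument, and no differential inequality for the flow. It also needs no separate analysis of the population dynamics.

Our contribution is this arrangement; the ingredients have precedents.

- Absorbing the squared gradient into the residual is the monotonicity argument for Landweber iteration (Hanke et al., 1995). It also underlies the regularity condition of Candès et al. (2015).
- The relation $J_U(\Delta)-E=\Delta\Delta^\top$ is standard; see Ge et al. (2017).
- Lemma 2.1 and the second-moment calculation in Lemma 3.1 appear in Cheng (2026) and are proved again here.
- Lemma 2.2 is a variant of Lemmas 5.3 and 5.4 of Tu et al. (2016), whose global constant is better. Its midpoint identity is the difference of squares familiar from the proof of the Powers–Størmer inequality.
- The nearest-point argument in Lemma 3.2 is the usual one for spectral methods.

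We do not treat Cheng's results on commuting measurements, which are independent of the recovery theorem. In a joint eigenbasis they concern a diagonal linear network. For such networks, see Chou et al. (2021) on Bregman selection and Wind et al. (2023) on entropy tie-breaking.

Section 2 proves the two geometric lemmas. Section 3 proves concentration, initialization and contraction, and then the theorem.

## 2 Quotient Geometry along an Aligned Segment

Let $1\le r\le d$, and let $\mathcal M_r^+$ be the manifold of positive semidefinite matrices of rank $r$ in the space $\mathbb S^d$ of symmetric matrices. Fix $Q_\star=U_\star U_\star^\top\in\mathcal M_r^+$ with $U_\star\in\mathbb R^{d\times r}$. Eigenvalues and singular values are listed in decreasing order, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Set
$$
\sigma=\sqrt{\lambda_r(Q_\star)},\qquad \beta=\sqrt{\lambda_1(Q_\star)}.
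$$

### 2.1 The quotient metric

The differential of $U\mapsto UU^\top$ at $W$ is $J_W(Z)=WZ^\top+ZW^\top$. We recall the definition of the quotient metric $g$ (Massart and Absil, 2020). Write a tangent vector at $Q_\star$ as $\xi=J_{U_\star}(Z)$, with $Z$ orthogonal to $U_\star\Omega$ for every skew-symmetric $\Omega$. Equivalently, $U_\star^\top Z$ is symmetric. Then $g_{Q_\star}(\xi,\xi)=\|Z\|_F^2$.

**Lemma 2.1 (Bounds on the differential).** *For $W,Z\in\mathbb R^{d\times r}$, one has $\|J_W(Z)\|_F\le2\|W\|_{\rm op}\|Z\|_F$. If $W^\top Z$ is symmetric, then also*
$$
\|J_W(Z)\|_F\ge\sqrt2\,\sigma_r(W)\|Z\|_F.
$$

*Proof.* The upper bound is the triangle inequality. For the lower bound, expand
$$
\|J_W(Z)\|_F^2=2\|WZ^\top\|_F^2+2\operatorname{tr}\bigl((W^\top Z)^2\bigr).
$$
The first term is at least $2\sigma_r(W)^2\|Z\|_F^2$, and symmetry makes the second nonnegative. ∎

### 2.2 Procrustes distance and the midpoint

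Denote the Procrustes distance to the target by
$$
D(U)=d_{\rm P}(U,U_\star)=\min_{R\in O(r)}\|U-U_\star R\|_F.
$$
Take a singular value decomposition $U_\star^\top U=A\Sigma B^\top$. Then $\langle U,U_\star R\rangle=\operatorname{tr}(B^\top R^\top A\Sigma)$ is largest at $R=AB^\top$. For this $R$, put $V=U_\star R$ and $\Delta=U-V$, so that
$$
VV^\top=Q_\star,\qquad \|\Delta\|_F=D(U),\qquad V^\top U=B\Sigma B^\top\succeq0.
$$
We keep this notation throughout. Both $V^\top\Delta$ and $U^\top\Delta$ are symmetric. Hence every point $W=V+s\Delta$ with $0\le s\le1$ satisfies
$$
W^\top\Delta\ \text{ is symmetric},\qquad \sigma_r(W)\ge\sigma-sD(U).\tag{2.1}
$$
In particular, $U$ has full column rank whenever $D(U)<\sigma$.

**Lemma 2.2 (Factor and predictor errors).** *For every $U\in\mathbb R^{d\times r}$, with $D=D(U)$,*
$$
\frac{\max\{\sigma,\,2\sigma-D\}}{\sqrt2}\,D\le\|UU^\top-Q_\star\|_F\le(2\beta+D)D.
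$$

*Proof.* At the midpoint $W=V+\Delta/2$ we have exactly $UU^\top-Q_\star=J_W(\Delta)$. Here $\|W\|_{\rm op}\le\beta+D/2$, and (2.1) gives $2\sigma_r(W)\ge2\sigma-D$. Since $V^\top U\succeq0$, we also have $\|(U+V)z\|_2\ge\|Vz\|_2$ for every $z$, so $2\sigma_r(W)\ge\sigma$. Apply Lemma 2.1. ∎

## 3 Contraction and Recovery under Gaussian Rank-One Measurements

Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors. Put $y_i=x_i^\top Q_\star x_i$ and $\bar y=\frac1n\sum_i y_i$. On $\mathbb S^d$ define
$$
\mathcal T_n(H)=\frac1n\sum_{i=1}^n(x_i^\top Hx_i)x_ix_i^\top,\qquad \mathcal T=\mathbb E\,\mathcal T_n.
$$
The form $\langle H,K\rangle_n=\langle H,\mathcal T_n(K)\rangle$ is symmetric and positive semidefinite. Write $\|\cdot\|_n$ for its seminorm. The predictor and factor losses are
$$
\ell_n(Q)=\tfrac12\|Q-Q_\star\|_n^2,\qquad L_n(U)=\ell_n(UU^\top).
$$

### 3.1 Full-space concentration

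Set $\kappa_d=d(d+2)(d+4)(d+6)$. Norms of operators on $\mathbb S^d$ are taken relative to the Frobenius norm.

**Lemma 3.1 (The sampling event).** *Let $0<\varepsilon\le1$, $0<\delta<1$ and $n\ge(\kappa_d+2)/(\delta\varepsilon^2)$. With probability at least $1-\delta$,*
$$
\|\mathcal T_n-\mathcal T\|_{\rm op}\le\varepsilon,\qquad |\bar y-\operatorname{tr}Q_\star|\le\varepsilon\|Q_\star\|_F.\tag{3.1}
$$
*Moreover $\mathcal T(H)=2H+(\operatorname{tr}H)I_d$, and (3.1) implies, for all $H\in\mathbb S^d$,*
$$
\|H\|_F^2\le\|H\|_n^2\le3\|H\|_F^2+(\operatorname{tr}H)^2.\tag{3.2}
$$

*Proof.* Diagonalizing $H$ shows that $x_i^\top Hx_i$ has mean $\operatorname{tr}H$ and variance $2\|H\|_F^2$. Thus $\langle H,\mathcal T(H)\rangle=2\|H\|_F^2+(\operatorname{tr}H)^2$. This identifies the self-adjoint operator $\mathcal T$ and shows that (3.1) implies (3.2).

The operator $\mathcal T_n$ averages independent rank-one operators with Hilbert–Schmidt norms $\|x_i\|_2^4$. Also $\mathbb E\|x_i\|_2^8=\kappa_d$, the fourth moment of a $\chi^2_d$ variable. Adding variances gives
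$$
\mathbb E\left[\|\mathcal T_n-\mathcal T\|_{\rm HS}^2+\frac{(\bar y-\operatorname{tr}Q_\star)^2}{\|Q_\star\|_F^2}\right]\le\frac{\kappa_d+2}{n}\le\delta\varepsilon^2.
$$
Markov's inequality and $\|\cdot\|_{\rm op}\le\|\cdot\|_{\rm HS}$ give (3.1). ∎

### 3.2 Spectral initialization

Let
$$
M_n=\frac1{2n}\sum_{i=1}^ny_i(x_ix_i^\top-I_d),\qquad
Q_0=\sum_{j=1}^r\max\{\lambda_j(M_n),0\}\,v_jv_j^\top,
$$
where the $v_j$ are corresponding orthonormal eigenvectors of $M_n$. Choose any $U_0\in\mathbb R^{d\times r}$ with $U_0U_0^\top=Q_0$. When $Q_0$ has rank $r$, as we shall prove it does, it retains the $r$ largest positive eigenvalues of $M_n$ and is Cheng's initializer.

**Lemma 3.2 (Initial error).** *On the event (3.1),*
$$
D(U_0)\le\frac{3\sqrt d\,\varepsilon\|Q_\star\|_F}{\sigma}.
$$

*Proof.* The formula for $\mathcal T$ gives
$$
2(M_n-Q_\star)=(\mathcal T_n-\mathcal T)(Q_\star)-(\bar y-\operatorname{tr}Q_\star)I_d,
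$$
so $\|M_n-Q_\star\|_F\le\sqrt d\,\varepsilon\|Q_\star\|_F$.

Among positive semidefinite matrices $P$ of rank at most $r$, the matrix $Q_0$ is nearest to $M_n$. Indeed, symmetric matrices satisfy $\|M_n-P\|_F^2\ge\sum_j(\lambda_j(M_n)-\lambda_j(P))^2$ (Hoffman and Wielandt, 1953). The choice $P=Q_0$ minimizes every summand and attains equality.

Since $Q_\star$ is a competitor, the triangle inequality gives $\|Q_0-Q_\star\|_F\le2\|M_n-Q_\star\|_F$. Lemma 2.2 gives $D(U_0)\le\sqrt2\,\|Q_0-Q_\star\|_F/\sigma$, and $2\sqrt2<3$. ∎

### 3.3 Convergence of gradient descent and gradient flow

**Proposition 3.3 (One gradient step).** *Assume (3.2). If $D(U)\le\sigma/5$ and $0<\eta\le1/(24\operatorname{tr}Q_\star)$, then*
$$
D\bigl(U-\eta\nabla L_n(U)\bigr)^2\le(1-\eta\sigma^2)\,D(U)^2.
$$

*Proof.* Put $E=UU^\top-Q_\star$ and $G=\nabla L_n(U)$. By the chain rule,
$$
\langle G,Z\rangle=\langle E,J_U(Z)\rangle_n\qquad\text{for all }Z.\tag{3.3}
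$$
Expanding $Q_\star=(U-\Delta)(U-\Delta)^\top$ gives $J_U(\Delta)-E=\Delta\Delta^\top$. Polarization therefore yields
$$
2\langle G,\Delta\rangle=\|E\|_n^2+\|J_U(\Delta)\|_n^2-\|\Delta\Delta^\top\|_n^2,
$$
and so
$$
\|\Delta-\eta G\|_F^2=\|\Delta\|_F^2-\eta\bigl(\|J_U(\Delta)\|_n^2-\|\Delta\Delta^\top\|_n^2\bigr)-\eta\bigl(\|E\|_n^2-\eta\|G\|_F^2\bigr).\tag{3.4}
$$
Because $\operatorname{tr}J_W(Z)=2\langle W,Z\rangle$, the upper bounds in (3.2) and Lemma 2.1 give
$$
\|J_W(Z)\|_n\le4\|W\|_F\|Z\|_F\qquad\text{for all }W,Z.\tag{3.5}
$$

For the first bracket in (3.4), apply the lower bounds in (3.2) and Lemma 2.1 at $W=U$, using (2.1). Apply (3.5) to $\Delta\Delta^\top=\frac12J_\Delta(\Delta)$. The bracket is then at least
$$
\bigl(2\sigma_r(U)^2-4\|\Delta\|_F^2\bigr)\|\Delta\|_F^2\ge\Bigl(\frac{32}{25}-\frac4{25}\Bigr)\sigma^2\|\Delta\|_F^2\ge\sigma^2\|\Delta\|_F^2.
$$

For the second bracket, take $Z=G$ in (3.3). Cauchy–Schwarz and (3.5) give $\|G\|_F\le4\|U\|_F\|E\|_n$. Since $\|U\|_F\le\frac65\|U_\star\|_F$, we obtain $\|G\|_F^2\le24(\operatorname{tr}Q_\star)\|E\|_n^2$. The bracket is thus nonnegative.

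Finally, $D(U-\eta G)\le\|U-\eta G-V\|_F=\|\Delta-\eta G\|_F$. ∎

**Corollary 3.4 (Both trajectories).** *Assume (3.2) and $D(U_0)\le\sigma/5$. For $0<\eta\le1/(24\operatorname{tr}Q_\star)$, the iterates $U_{k+1}=U_k-\eta\nabla L_n(U_k)$ satisfy*
$$
D(U_k)\le(1-\eta\sigma^2/2)^kD(U_0).
$$
*The solution of $\dot U=-\nabla L_n(U)$ with $U(0)=U_0$ exists for all $t\ge0$ and satisfies*
$$
D(U(t))\le e^{-\sigma^2t/2}D(U_0).
$$
*Both trajectories have full column rank throughout.*

*Proof.* Iterate Proposition 3.3 and use $\sqrt{1-z}\le1-z/2$ to get the first bound.

Gradient descent is Euler's method for the flow. If a $C^1$ vector field has a solution on $[0,t]$, the result of $k$ Euler steps of length $t/k$ converges to its value at $t$ as $k\to\infty$ (Hairer et al., 1993, Section I.7). Our field is polynomial and $D$ is continuous. Taking $\eta=t/k$ and letting $k\to\infty$ therefore proves the second bound on the maximal interval of existence. The solution is then bounded, hence global.

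Both trajectories satisfy $D<\sigma$, which gives full rank by (2.1). ∎

### 3.4 End-to-end recovery

The constants of the original theorem are
$$
\rho_n=\frac{\sigma}{4(d+3)},\qquad
\varepsilon_\star=\frac{\sigma^2}{256\,r(d+3)^2\|Q_\star\|_F},\qquad
N_\star(\delta)=\frac{\kappa_d+2}{\delta\varepsilon_\star^2},
$$
$$
\eta_\star=\frac{\sigma^2/2}{\bigl[2(d+3)(2\beta+\rho_n)(\beta+\rho_n)\bigr]^2},\qquad
C_\star=\frac{2\beta+\rho_n}{\sigma}.
$$

**Theorem 3.5 (End-to-end recovery; Cheng, 2026).** *Let $0<\delta<1$ and $n\ge N_\star(\delta)$. On a single event of probability at least $1-\delta$, all of the following hold.*

1. *Empirical regularity: $\|\mathcal T_n-\mathcal T\|_{\rm op}\le\varepsilon_\star<1$.*

2. *Effective curvature: every nonzero $\xi\in T_{Q_\star}\mathcal M_r^+$ satisfies*
$$
2\lambda_r(Q_\star)\le\frac{\operatorname{Hess}_g\ell_n(Q_\star)[\xi,\xi]}{g_{Q_\star}(\xi,\xi)}\le4(d+3)\lambda_1(Q_\star).
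$$

3. *Initialization: $Q_0$ and $U_0$ have rank $r$, and $D(U_0)\le\rho_n/2$.*

4. *Gradient flow: the flow from $U_0$ is global, has full column rank, and satisfies*
$$
D(U(t))\le e^{-\lambda_r(Q_\star)t/2}D(U_0)\qquad(t\ge0).
$$

5. *Gradient descent: for $0<\eta\le\eta_\star$, all iterates have full column rank and*
$$
D(U_k)\le\bigl(1-\eta\lambda_r(Q_\star)/4\bigr)^kD(U_0).
$$

6. *Predictor recovery: the trajectories in parts 4 and 5 satisfy*
$$
\begin{aligned}
\|U(t)U(t)^\top-Q_\star\|_F&\le C_\star e^{-\lambda_r(Q_\star)t/2}\|Q_0-Q_\star\|_F,\\
\|U_kU_k^\top-Q_\star\|_F&\le C_\star\bigl(1-\eta\lambda_r(Q_\star)/4\bigr)^k\|Q_0-Q_\star\|_F.
\end{aligned}
$$

*Proof.* Since $\sigma^2\le\|Q_\star\|_F$, we have $\varepsilon_\star<1$. Work on the event of Lemma 3.1 with $\varepsilon=\varepsilon_\star$. This gives part 1.

For part 2, write $\xi=J_{U_\star}(Z)$ as in Section 2.1. At the critical point $Q_\star$, the Hessian on $\xi$ is the second derivative of $\ell_n$ along any curve in $\mathcal M_r^+$ with initial velocity $\xi$. Along such a curve, $\ell_n=\frac12t^2\|\xi\|_n^2+O(t^3)$, so the Hessian equals $\|\xi\|_n^2$. By Lemma 2.1, (3.2) and $(\operatorname{tr}\xi)^2\le d\|\xi\|_F^2$,
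$$
2\sigma^2\|Z\|_F^2\le\|\xi\|_n^2\le4(d+3)\beta^2\|Z\|_F^2.
$$

For part 3, Lemma 3.2 gives
$$
D(U_0)\le\frac{3\sqrt d\,\sigma}{256\,r(d+3)^2}\le\frac{\rho_n}{2}<\frac\sigma5,
$$
and the rank statements follow from (2.1).

Parts 4 and 5 follow from Corollary 3.4, because
$$
\eta_\star\le\frac1{32(d+3)^2\beta^2}\le\frac1{24\operatorname{tr}Q_\star}.
$$

For part 6, both trajectories satisfy $D\le\rho_n$, and $2\sigma-\rho_n\ge\sqrt2\,\sigma$. Along them, Lemma 2.2 gives
$$
\sigma D(U)\le\|UU^\top-Q_\star\|_F\le(2\beta+\rho_n)D(U).
$$
Use the upper bound at the current point, then part 4 or 5, and then the lower bound at $U_0$. ∎

**Remark 3.6 (Fewer samples and an observable step size).** Take instead $\varepsilon=\sigma^2/(15\sqrt d\,\|Q_\star\|_F)$. Lemma 3.2 then gives $D(U_0)\le\sigma/5$. Hence Corollary 3.4 applies with probability at least $1-\delta$ as soon as
$$
n\ge\frac{225\,d(\kappa_d+2)}{\delta}\left(\frac{\|Q_\star\|_F}{\lambda_r(Q_\star)}\right)^2.
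$$
For convergence, the factor of order $r^2d^8$ in $N_\star(\delta)$ is thus replaced by one of order $d^5$. Since $\varepsilon\le1/15$ and $\|Q_\star\|_F\le\operatorname{tr}Q_\star$, the same event gives $\bar y\ge\frac{14}{15}\operatorname{tr}Q_\star$. The step size $\eta=1/(26\bar y)$ is therefore admissible, and it requires no knowledge of the spectrum of $Q_\star$.

## 4 Conclusion

The recovery theorem follows from one sampling event, one bound on the differential of $U\mapsto UU^\top$, and the polarization identity (3.4). Compared with the original statement, the basin radius grows from $\sigma/(4(d+3))$ to $\sigma/5$, and the admissible step grows to $1/(24\operatorname{tr}Q_\star)$.

The sample bound still comes from controlling the measurements on all of $\mathbb S^d$. Its dependence on $d$ remains much worse than in White et al. (2015) and Li et al. (2018). Proposition 3.3 uses (3.2) only on matrices of the form $J_W(Z)$, so a sharper sampling argument for the contraction could be restricted to those.
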